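# RoPE-based Tensor Attention Transformers of Growing Depth Remain in $\mathsf{TC}^0$

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention Transformers with Rotary Position Embedding ($\mathsf{RoPE}$) are known to lie in uniform $\mathsf{TC}^0$ when their number of layers is constant. We show that the number of layers may grow. Consider a Transformer of fixed width with bounded weights, layer normalization and the usual analytic activations, whose attention logits have rank $r$. For every $\gamma<1/(r+2)$, uniform threshold circuits of constant depth and polynomial size evaluate $(\log n)^\gamma$ layers on $n$ tokens, with error $2^{-\mathrm{polylog}(n)}$. The same holds for a block looped $m\le 2^n$ times with residual scale $O(1/m)$. These models therefore solve no $\mathsf{NC}^1$-hard problem unless $\mathsf{TC}^0=\mathsf{NC}^1$. We also show that an exponent above $1/r$, higher precision, or logarithmic width would each imply a strong new depth reduction for Boolean circuits.

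## 1 Introduction

Large Language Models are built from the Transformer architecture [VSP+17], and circuit complexity is a standard way to determine what one forward pass can compute. Merrill and Sabharwal [MS23] placed log-precision Transformers in uniform $\mathsf{TC}^0$. Chiang [Chi25] extended the bound to polynomial precision and to approximating the exact real output.

Later work covered two additions to the architecture. $\mathsf{RoPE}$ [SAL+24] encodes relative positions by rotations, and tensor attention [SHT23, AS24] lets a query attend to tuples of tokens. The bound for $\mathsf{RoPE}$ is due to [CLL+24]. Li, Liang, Shi, Song and Wan [LLS+24, Theorem 5.7] proved it for the two combined, with width $d\le O(n)$, precision $p\le\mathrm{poly}(n)$ and $m\le O(1)$ layers.

All of these proofs build one circuit per layer and stack the circuits. This gives circuit depth $O(m)$, so it yields no $\mathsf{TC}^0$ bound once $m$ is unbounded. We therefore ask:

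> *Can constant-depth circuits simulate a $\mathsf{RoPE}$-based tensor attention Transformer whose depth grows with the input length?*

We show that they can. Our circuit first finds a low-precision run of all layers at once, by trying every possible summary of the information that the heads exchange. It then removes the rounding errors of this run with a single power series.

Below, $r$ is the rank of the attention logits. For heads of dimension $d_h$, it equals $d_h$ for matrix attention and $3d_h/2$ for the attention of [LLS+24]. Our contributions are the following.

- For every $\gamma<1/(r+2)$, Transformers of fixed width with $O((\log n)^\gamma)$ layers can be evaluated to error $2^{-\mathrm{polylog}(n)}$ in $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ (Theorem 5.3). In particular, depth $(\log n)^{o(1)}$ is covered at every fixed width.
- The same holds for looped Transformers with $m\le2^n$ iterations and residual scale $O(1/m)$ (Theorem 5.4).
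- Unless $\mathsf{TC}^0=\mathsf{NC}^1$, neither model solves the fixed membership problem or the $(A_{F,r})^*$ closure problem (Theorem 6.1).
- Raising the exponent above $1/r$ would give size-$N$ circuits of depth $N^{o(1)}$ constant-depth threshold circuits of size $2^{N^{1-\Omega(1)}}$ (Theorem 6.3). Barring that, the best exponent lies between $1/(r+2)$ and $1/r$.

The gain in depth has a cost. We allow less width and precision than [LLS+24], and we need a boundedness condition that normalized Transformers with bounded weights satisfy automatically. Theorem 6.3 explains the first two restrictions: keeping either the width or the precision of [LLS+24] at our depth would give $\mathsf{NC}^1$ constant-depth threshold circuits of quasi-polynomial size.

## 2 Related Work

**Circuit Complexity of Transformers.** At constant depth, the class $\mathsf{TC}^0$ cannot be lowered. Padded log-precision Transformers recognize exactly $\mathsf L$-uniform $\mathsf{TC}^0$, even at constant width [SMCS26], and the characterization also holds with $\mathsf{RoPE}$ [LSH+26]. Our numerical model is closest to that of [Chi25, Theorem 14], which approximates a real-valued Transformer of fixed width and fixed depth.

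**Transformers of Growing Depth.** With $\Theta(\log n)$ layers, Transformers recognize all regular languages [MS25]. With padding and $\Theta(\log^i n)$ layers they capture $\mathsf{TC}^i$ [SMCS26]. These constructions use hard attention or logits that grow with $n$. The closest result to Theorem 5.4 is in [ZGG+26], where constantly many Picard iterations place certain many-step flow-matching samplers with constant margin in $\mathsf{TC}^0$. The number of Picard iterations becomes unbounded when the error tends to zero. We know of no earlier $\mathsf{TC}^0$ bound with error $1/\mathrm{poly}(n)$ for softmax Transformers of unbounded depth, even for matrix attention.

**Parallel Evaluation Techniques.** Our proof combines several known ideas. The polynomial expansion of bounded attention is from Alman and Song [AS23, AS24]. Guessing a short record of a computation and checking it locally goes back to Nepomnjaščiĭ [Nep70]. Jeřábek [Jeř12] refined coarse starting points by power series to find roots of constant-degree polynomials in $\mathsf{TC}^0$. Lemma 4.5 is a uniform version of the arithmetic depth reductions of [VSBR83, AV08, Tav15].

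**Roadmap.** Section 3 defines the model. Section 4 proves the simulation for programs made of attention sums. Section 5 applies it to $\mathsf{RoPE}$-based tensor attention Transformers. Section 6 contains the hardness results, and Section 7 concludes.

## 3 Preliminary

Section 3.1 fixes notation and Section 3.2 recalls the circuit facts we use. Sections 3.3 and 3.4 define the Transformer and the boundedness condition.

### 3.1 Essential Notations

Logarithms have base 2, and $\mathrm{polylog}(n)$ means $(\log n)^{O(1)}$. All statements concern sufficiently large $n$. The norm $\|\cdot\|$ is the largest absolute value of an entry. Products and functions of vectors are entrywise. For $w\in\mathbb C^n$, let $\mathrm{avg}(w):=(\frac1n\sum_j w(j))\mathbf 1_n$. The coefficient of $z^t$ in $f$ is written $[z^t]f$.

### 3.2 Circuit Complexity

We write $\mathsf{TC}^0$ for the languages and functions computed by $\mathsf{DLOGTIME}$-uniform threshold circuits of constant depth and polynomial size. These functions are closed under composition, and under running polynomially many instances in parallel. In particular, $\mathsf{TC}^0$ can search all strings of $O(\log n)$ bits for one that passes a $\mathsf{TC}^0$ test.

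**Lemma 3.1** (Arithmetic in $\mathsf{TC}^0$, [HAB02]; Theorem 2 and Lemma 5 of [Chi25]). *For rationals with $\mathrm{poly}(n)$ bits, comparison, division, rounding, and exact sums and products of $\mathrm{poly}(n)$ numbers are in $\mathsf{TC}^0$.*

**Lemma 3.2** (Trigonometric functions, Lemma 4.1 of [CLL+24]). *For $p\le\mathrm{poly}(n)$, the sine and cosine of a $p$-bit floating-point number can be computed with relative error $2^{-p}$ in $\mathsf{TC}^0$.*

### 3.3 Transformer Block

Let $R(\theta)$ be the planar rotation by $\theta$. Given frequencies $\theta_1,\dots,\theta_{d_h/2}$, let $R_j$ be the block-diagonal matrix with blocks $R(j\theta_a)$. A head without rotation has $R_j=I$, and its dimension may be odd.

**Definition 3.3** ($\mathsf{RoPE}$-based tensor attention). Let $X\in\mathbb R^{n\times d}$. For $t\in[k]$, let $Q=XW_Q$ and $K_t=XW_{K_t}$ have $d_h$ columns, and let $V_t=XW_{V_t}$ have $d$ columns. Write $K_t(j)$ and $V_t(j)$ for their $j$-th rows. For $\mathbf j\in[n]^k$, define
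$$
\lambda(i,\mathbf j):=\sum_{a=1}^{d_h}Q_{i,a}\prod_{t=1}^k\big(R_{i-j_t}K_t(j_t)\big)_a,\qquad
\mathsf{Attn}(X)_i:=\frac{\sum_{\mathbf j}e^{\lambda(i,\mathbf j)}\prod_tV_t(j_t)}{\sum_{\mathbf j}e^{\lambda(i,\mathbf j)}} .
$$
The *rank* of the head is $r:=d_h$ without rotation and $r:=(k+1)d_h/2$ with rotation.

The case $k=1$ is matrix attention. The case $k=2$ is the attention of [LLS+24], with the scale factor absorbed into $W_Q$. As in that paper, there is no mask.

**Definition 3.4** (Multi-layer Transformer). A *block* is a straight-line program with at most $G$ operations. The operations are real constants (weights), $+$, $\times$, and the functions
$$\exp(x),\qquad \Phi(x):=\int_0^xe^{-u^2}\,du,\qquad x^{-1/2}.$$
A *layer* has $H$ heads and a block $g$. It replaces each row $X_i$ by $g(X_i,\mathsf{Attn}_1(X)_i,\dots,\mathsf{Attn}_H(X)_i)$. A Transformer $\mathsf{TF}$ is a composition of $m$ layers, each with its own weights. Unless we say otherwise, $d,d_h,H,k,G$ are constants.

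Since $1/x=(x^{-1/2})^2$ for $x>0$, blocks express residual connections, layer normalization, and plain or gated MLPs with tanh, SiLU or GELU. A pre-norm model is obtained by storing each normalized row beside the row itself.

### 3.4 Tame Runs

**Definition 3.5** (Tame run). Let $B,\Lambda\ge2$ be integers. The run of $\mathsf{TF}$ on $X$ is *$(B,\Lambda)$-tame* if:

1. all weights, frequencies, entries of $X$ and values in blocks have absolute value at most $\Lambda$;
2. every argument of $x^{-1/2}$ is at least $1/\Lambda$;
3. all entries of $Q$ and $K_t$, and all arguments of $\exp$ and $\Phi$ in blocks, have absolute value at most $B$.

We say *tame* when $B=O(1)$ and $\Lambda\le\mathrm{polylog}(n)$, for bounds fixed in advance.

**Fact 3.6** (Normalized Transformers are tame). *Consider a pre-norm or post-norm Transformer with the MLPs above and $m\le\mathrm{polylog}(n)$ layers. Suppose that its weights, frequencies and inputs are $O(1)$. Suppose also that each normalization divides by $\sqrt{\sigma^2+\epsilon}$ with $\sigma^2+\epsilon\ge1/\mathrm{polylog}(n)$, which always holds for fixed $\epsilon>0$. Then the run is tame.*

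*Proof.* Every head and MLP reads an input row or a normalized row, and these have entries $O(1)$. So queries, keys, values and all numbers inside an MLP are $O(1)$, and the denominators in the activations are at least 1. A head outputs a convex combination of bounded vectors. The residual stream therefore grows by $O(1)$ per layer, and all numbers inside a normalization are at most $\mathrm{polylog}(n)$. ∎

We follow the error convention of [Chi25, Section 5]. A circuit *evaluates $\mathsf{TF}$ to precision $p$* if, on every tame run, its output is within $2^{-p}$ of the exact real matrix $\mathsf{TF}(X)$. The circuit receives the list of operations, together with $X$, the weights and the frequencies truncated to $n$ fractional bits.

## 4 Complexity of Tensor Attention Programs

Section 4.1 introduces programs that operate on vectors with one entry per token. Section 4.2 approximates their instructions by polynomials, and Section 4.3 computes a coarse run. Section 4.4 shows how to evaluate the power series that corrects this run. Section 4.5 gives the circuit bound.

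### 4.1 Attention Programs

**Definition 4.1** (Attention program). Fix constants $k,r\ge1$. An *attention program* of rank $r$ and length $S$ computes $y_1,\dots,y_S\in\mathbb R^n$ by $y_s=F_s(y_1,\dots,y_{s-1})$. Each instruction $F_s$ is one of the following:

- an input vector, which is supplied to the circuit with error at most $2^{-\sqrt n}$;
- the sum or product of two earlier vectors;
- $\exp$, $\Phi$ or $x^{-1/2}$ applied to an earlier vector;
- an *attention sum* of earlier vectors $q_a,\kappa_{t,a},v_t$, whose $i$-th entry is
$$
n^{-k}\sum_{\mathbf j\in[n]^k}\exp\Big(\sum_{a=1}^rq_a(i)\prod_{t=1}^k\kappa_{t,a}(j_t)\Big)\prod_{t=1}^kv_t(j_t).
$$

The run is *$(B,\Lambda)$-tame* if all $\|y_s\|\le\Lambda$, the arguments of $x^{-1/2}$ are at least $1/\Lambda$, and the vectors $q_a,\kappa_{t,a}$ and the arguments of the instructions $\exp$ and $\Phi$ have norm at most $B$.

Throughout this section the run is tame, so $B=O(1)$ and $\Lambda\le\mathrm{polylog}(n)$. Let $\Omega$ be the set of tuples of complex vectors with $\|w_a-y_a\|\le1/(2\Lambda)$ for every $a$. We write $w_{<s}\in\Omega$ if this holds for all $a<s$. Each $F_s$ extends holomorphically to $\Omega$, with the principal branch of $x^{-1/2}$.

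### 4.2 Polynomial Approximation

**Lemma 4.2** (Approximating one instruction). *There is an integer $L=\Lambda^{O(1)}$ such that every $F_s$ is $L$-Lipschitz on $\Omega$. For $\log\Lambda\le P\le\mathrm{polylog}(n)$, a map $F_s^{[P]}$ with the following properties can be written down in $\mathsf{TC}^0$.*

- **Part 1.** *$\|F_s^{[P]}-F_s\|\le2^{-P}$ on $\Omega$.*
- **Part 2.** *For an input, $F_s^{[P]}$ is the supplied vector. Otherwise it is a sum of $\mathrm{polylog}(n)$ terms of the form $cM_0$ or $cM_0\prod_{t=1}^k\mathrm{avg}(M_t)$. Here $c$ is rational, and each $M_t$ is a monomial of degree $\mathrm{polylog}(n)$ in the $O(1)$ arguments of $F_s$.*
- **Part 3.** *Only $O(P^r)$ averages occur. On $\Omega$ they have magnitude $2^{O(P)}$, and changing each by at most $\eta\le1$ changes the result by at most $2^{O(P)}\eta$.*

*Proof.* Each entry of $F_s$ is a function of $O(1)$ entries of its arguments, or an average of such functions. Their partial derivatives are at most $\Lambda^{O(1)}$ on the convex set $\Omega$. This gives $L$.

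Inputs, sums and products need no further work. For $\exp$ and $\Phi$, take the Taylor polynomial at 0 of degree $O(P)$. For the inverse square root, use
$$
x^{-1/2}=\frac1{2\Lambda}\sum_{j\ge0}\binom{2j}{j}4^{-j}\Big(1-\frac{x}{4\Lambda^2}\Big)^j .
$$
If $x$ is within $1/(2\Lambda)$ of the interval $[1/\Lambda,\Lambda]$, then $|1-x/(4\Lambda^2)|\le1-1/(8\Lambda^3)$. Hence $O(\Lambda^3P)$ terms suffice.

In an attention sum, the exponent has modulus at most $E:=r(B+1)^{k+1}=O(1)$ on $\Omega$. Truncating the exponential at degree $D$ changes the sum by at most $2^{-D}e^{2E}(\Lambda+1)^k$, so some $D=O(P)$ suffices. By the multinomial theorem, the truncated sum is
$$
\sum_{\beta\in\mathbb N^r,\ |\beta|\le D}\frac{q^\beta}{\beta!}\prod_{t=1}^k\mathrm{avg}(\kappa_t^\beta v_t),
$$
where $q^\beta=\prod_aq_a^{\beta_a}$ and $\kappa_t^\beta=\prod_a\kappa_{t,a}^{\beta_a}$. There are at most $(D+1)^r$ terms. Each has $k+1$ factors of magnitude at most $(B+1)^D(\Lambda+1)=2^{O(P)}$, which proves Part 3. All coefficients are computed by Lemma 3.1. ∎

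The precision of the coarse run will be
$$b:=\lceil\log(20\Lambda(2L)^S)\rceil=O(S\log\log n).$$

**Lemma 4.3** (Stability). *Let $\eta\le10\cdot2^{-b}$ and $w_1,\dots,w_S\in\mathbb C^n$. Suppose that $\|w_s-F_s(w_{<s})\|\le\eta$ for every $s$ with $w_{<s}\in\Omega$. Then $w\in\Omega$, and $\|w_s-y_s\|\le2^b\eta$ for all $s$.*

*Proof.* We show by induction that $\|w_s-y_s\|\le(2L)^s\eta$. This bound is at most $1/(2\Lambda)$, so the induction hypothesis gives $w_{<s}\in\Omega$. Then $\|w_s-y_s\|\le\eta+L(2L)^{s-1}\eta\le(2L)^s\eta$. ∎

### 4.3 A Coarse Run

At precision $b$, everything that passes between tokens during the whole program fits into fewer than $\log n$ bits. We can therefore search for it.

**Lemma 4.4** (Coarse run in $\mathsf{TC}^0$). *Let $S=O((\log n)^\gamma)$ with $\gamma<1/(r+2)$. In $\mathsf{TC}^0$ one can compute rational vectors $\hat y\in\Omega$ such that $\|\hat y_s-F_s(\hat y_{<s})\|\le2\cdot2^{-b}$ for all $s$.*

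*Proof.* Let $C$ be a large integer constant. Let $\mathrm{rd}$ map a real number to the nearest multiple of $2^{-Cb}$ in $[-2^{Cb},2^{Cb}]$, breaking ties downward. A rounded number has $O(b)$ bits.

Define $\hat y_s$ in order of $s$ as follows. Evaluate the averages in $F_s^{[b]}$ at $\hat y_{<s}$ and round them. Then evaluate $F_s^{[b]}$ with these rounded averages, and round each entry.

Suppose that $\hat y_{<s}\in\Omega$. By Lemma 4.2, for large $C$ all these numbers are in range, and the two roundings together cost at most $2^{-b}$. Replacing $F_s$ by $F_s^{[b]}$ costs another $2^{-b}$. So Lemma 4.3 shows that $\hat y$ has the required properties.

It remains to compute $\hat y$ in constant depth. Let $\tau^*$ be the list of all rounded averages. Its length in bits is
$$O(S\cdot b^r\cdot b)=O\big(S^{r+2}(\log\log n)^{r+1}\big)=o(\log n).$$
We try all candidate lists $\tau$ in parallel. Define $\hat y^\tau$ like $\hat y$, but read the rounded averages from $\tau$.

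For a token $i$, the string $(\hat y_1^\tau(i),\dots,\hat y^\tau_S(i))$ has $O(Sb)=o(\log n)$ bits. It is the unique solution of $S$ equations that involve only this string, $\tau$ and the inputs at $i$. Each equation can be tested by Lemma 3.1. A parallel search therefore finds $\hat y^\tau(i)$ for all $\tau$ and $i$.

Call $\tau$ *consistent* if each of its entries equals the corresponding rounded average, recomputed from $\hat y^\tau$. This is a $\mathsf{TC}^0$ test, and $\tau^*$ passes it.

Conversely, let $\tau$ be consistent and suppose that $\hat y^\tau_{<s}=\hat y_{<s}$. Then the entries of $\tau$ for instruction $s$ agree with those of $\tau^*$, and hence $\hat y^\tau_s=\hat y_s$. By induction $\tau=\tau^*$. We output $\hat y^\tau$ for the unique consistent $\tau$. ∎

### 4.4 Evaluating Power Series

We begin with depth reduction for sums over trees. Let $I$ be a set of labels, and let $c_u$ and $A_{u,v,w}$ be rationals for $u,v,w\in I$. Consider ordered trees labelled by $I$ in which every internal node has two children.

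A leaf labelled $u$ contributes the factor $c_u$. A node labelled $u$ with children labelled $v,w$ contributes $A_{u,v,w}$. The *weight* of a tree is the product of these factors. Let $T_\ell(u)$ be the total weight of the trees with root label $u$ and $\ell$ leaves.

**Lemma 4.5** (Tree sums in $\mathsf{TC}^0$). *Let $|I|\le2^{\sqrt{\log n}}$ and $W\le\mathrm{polylog}(n)$. Given $c$ and $A$ with $\mathrm{poly}(n)$ bits, all $T_\ell(u)$ with $\ell\le W$ can be computed exactly in $\mathsf{TC}^0$.*

*Proof.* Let $U_\ell(u,x)$ be the total weight of the trees with root label $u$, with $\ell$ ordinary leaves, and with one marked leaf labelled $x$ that contributes the factor 1. Then $T_1=c$, and $U_0$ is the identity matrix.

For $\ell\ge2$, the nodes with more than $\ell/2$ leaves below them form a path from the root. Cutting at its last node gives
$$
T_\ell(u)=\sum_{a,a'\le\ell/2<a+a'}\ \sum_{v,w,w'}U_{\ell-a-a'}(u,v)\,A_{v,w,w'}\,T_a(w)\,T_{a'}(w').
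$$
For a marked tree with $\ell\ge1$, follow the path to the marked leaf. Cutting at its last node with more than $\ell/2$ ordinary leaves below it gives
$$
U_\ell(u,x)=\sum_{0\le a\le\ell/2<a+a'\le\ell}\ \sum_{v,w,w'}U_{\ell-a-a'}(u,v)\,(A_{v,w,w'}+A_{v,w',w})\,U_a(w,x)\,T_{a'}(w').
$$

Form a table $\Theta$ with positions for the number 1 and for the entries of $A$, $T_\ell$ and $U_\ell$ with $\ell\le W$. It has $2^{O(\sqrt{\log n})}$ positions. Fill in $1,A,T_1,U_0$, and put zero elsewhere. Let $\Psi$ keep these known entries and update all others by the two recurrences.

One application of $\Psi$ makes $U_1$ correct. If all entries with $\ell\le2^j$ are correct, the next application makes $T_\ell$ correct for $\ell\le2^{j+1}$, and the one after it does the same for $U_\ell$. These entries then stay correct. So $O(\log W)=O(\log\log n)$ applications suffice.

After padding short products with the entry 1, we have
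$$\Psi(\Theta)_e=\sum_{e_1,\dots,e_4}N(e;e_1,\dots,e_4)\,\Theta_{e_1}\Theta_{e_2}\Theta_{e_3}\Theta_{e_4},$$
where the integers $N$ are obtained by comparing indices. Let $j_0=\lfloor\frac14\log\log n\rfloor$. Then $\Psi^{j_0}(\Theta)_e$ is a sum over all labellings of the complete 4-ary tree of height $j_0$ by table positions, with $e$ at the root. Each summand is the product of the coefficients $N$ at the internal nodes and the entries of $\Theta$ at the leaves.

This tree has at most $2\sqrt{\log n}$ nodes, so a labelling has $O(\log n)$ bits. By Lemma 3.1, $\Psi^{j_0}$ is in $\mathsf{TC}^0$. A constant number of applications of $\Psi^{j_0}$ completes the table. ∎

The label set in Lemma 4.5 is too small to name the $n$ tokens. The next lemma avoids naming them by working with moments of their data.

A *formula* has binary gates $+$ and $\times$ and unary gates $\mathrm{avg}$. A *parse tree* of a formula, or of a circuit unfolded into a formula, keeps one child of each $+$ gate and all children of the other gates.

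**Lemma 4.6** (Power series in $\mathsf{TC}^0$). *Let $\xi_1,\dots,\xi_\nu\in\mathbb Q^n$ with $\nu=O((\log n)^{1/3})$, and let $J,\sigma,P\le\mathrm{polylog}(n)$. For $s\in[J]$, let $\delta_s\in\mathbb Q[z]^n$ be given by a formula of size at most $\sigma$. Its leaves are rational scalars, $z$, vectors $\xi_a$, and vectors $\delta_a$ with $a<s$. Assume that all given numbers have $\mathrm{poly}(n)$ bits, and that every parse tree of each formula has a leaf $z$ or a leaf $\delta_a$. Then all $[z^t]\delta_s$ with $t\le P$ can be computed exactly in $\mathsf{TC}^0$.*

*Proof.* **Step 1: The relevant parse trees are small.** Join the formulas into one circuit, and take a parse tree of any gate that has at most $P$ leaves $z$. By induction on $s$, each occurrence of $\delta_s$ in it lies above a leaf $z$. A path contains at most $J$ such occurrences. So there are at most $PJ$ occurrences in all, and the tree has at most $W:=(PJ+1)\sigma$ nodes.

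**Step 2: Removing the tokens.** Regard $\xi_1,\dots,\xi_\nu$ as indeterminates. Let $\mathrm{avg}$ act on $\mathbb Q[z,\xi]$ as the $\mathbb Q[z]$-linear map that sends $\xi^\beta$ to the moment
$$\mu_\beta:=\frac1n\sum_{j=1}^n\prod_{a=1}^{\nu}\xi_a(j)^{\beta_a}.$$
Each gate now computes a polynomial in $\mathbb Q[z,\xi]$. Substituting $\xi_a=\xi_a(i)$ gives the value of that gate at token $i$.

This polynomial is the sum of the values of the gate's parse trees. A parse tree has value $cz^t\xi^\beta$, where $t$ counts its leaves $z$ and $|\beta|$ is at most its size. By Step 1, only exponents $\beta\in\{0,\dots,W\}^\nu$ occur when $t\le P$.

For these $t$ and $\beta$, let $x_{g,t,\beta}$ be the coefficient of $z^t\xi^\beta$ at gate $g$. Add one more unknown $x_\star=1$. The number of unknowns is
$$\mathrm{polylog}(n)\cdot(W+1)^\nu\le2^{\sqrt{\log n}}.$$

**Step 3: Summing over trees.** The coefficients at the leaves are known. At the other gates,
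$$
x_{g,t,\beta}=\begin{cases}
(x_{g',t,\beta}+x_{g'',t,\beta})\,x_\star & \text{if } g=g'+g'',\\[2pt]
\sum_{t'\le t,\ \beta'\le\beta}x_{g',t',\beta'}\,x_{g'',t-t',\beta-\beta'} & \text{if } g=g'\times g'',\\[2pt]
\mathbf 1[\beta=0]\sum_{\beta'}\mu_{\beta'}\,x_{g',t,\beta'}\,x_\star & \text{if } g=\mathrm{avg}(g').
\end{cases}
$$
This is an acyclic system of the form $x_u=c_u+\sum_{v,w}A_{u,v,w}x_vx_w$. Lemma 3.1 computes $c$ and $A$, including the moments. Repeated substitution gives $x_u=\sum_\ell T_\ell(u)$.

Take a tree of nonzero weight with root label $(g,t,\beta)$. Deleting its leaves $\star$ and keeping only the gate names gives a parse tree of $g$ with exactly $t$ leaves $z$. This parse tree has at most $W$ nodes, and each node accounts for at most one leaf of the original tree. So only $\ell\le W$ contributes, and Lemma 4.5 computes every $x_u$. Finally, we substitute $\xi_a=\xi_a(i)$ for all $i$ in parallel. ∎

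### 4.5 Circuit Complexity Bound of Attention Programs

**Theorem 4.7** (Circuit complexity of attention programs). *Let $0<\gamma<1/(r+2)$ and $p\le\mathrm{polylog}(n)$. For tame runs of attention programs of rank $r$ and length $S=O((\log n)^\gamma)$, all $y_s$ can be computed with error at most $2^{-p}$ in $\mathsf{TC}^0$.*

*Proof.* Compute $\hat y$ by Lemma 4.4, and put $P:=p+b+1$. Compute exactly the defects
$$e_s:=F_s^{[P]}(\hat y_{<s})-\hat y_s.$$
They satisfy $\|e_s\|\le3\cdot2^{-b}$. Define vectors of polynomials by
$$
w_s(z):=F_s^{[P]}(w_{<s}(z))-(1-z)e_s .
$$
By induction, $w(0)=\hat y$. Moving $z$ from 0 to 1 removes all defects at once.

**Convergence.** Let $z\in\mathbb C$ with $|z|\le2$. Whenever $w_{<s}(z)\in\Omega$, we have
$$\|w_s(z)-F_s(w_{<s}(z))\|\le2^{-P}+9\cdot2^{-b}\le10\cdot2^{-b}.$$
Lemma 4.3 gives $\|w_s(z)-y_s\|\le1$ on this disk. By Cauchy's estimate, $\|[z^t]w_s\|\le2^{-t}$ for $t\ge1$.

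At $z=1$, Lemma 4.3 applies with $\eta=2^{-P}$ and gives $\|w_s(1)-y_s\|\le2^{b-P}$. Hence
$$
\Big\|y_s-\sum_{t=0}^P[z^t]w_s\Big\|\le2^{b-P}+2^{-P}\le2^{-p}.
$$

**Computing the coefficients.** The differences $\delta_s:=w_s-\hat y_s$ satisfy
$$
\delta_s=ze_s+\Big(F_s^{[P]}(\hat y_{<s}+\delta_{<s})-F_s^{[P]}(\hat y_{<s})\Big).
$$
For an input, the bracket is zero. Otherwise, expand it using Part 2 of Lemma 4.2, the binomial theorem and the linearity of $\mathrm{avg}$. Since $k$ and the number of arguments are constant, this produces $\mathrm{polylog}(n)$ terms, which can be listed in $\mathsf{TC}^0$.

The terms without any $\delta_a$ cancel. Each remaining term is a formula of size $\mathrm{polylog}(n)$ that has no $+$ gate and has a leaf $\delta_a$. So every parse tree of the formula for $\delta_s$ has a leaf $z$ or a leaf $\delta_a$.

The given vectors are the $2S$ vectors $\hat y_s$ and $e_s$, and $2S=O((\log n)^{1/3})$ because $\gamma<1/3$. Lemma 4.6 therefore computes the required coefficients. ∎

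## 5 Complexity of $\mathsf{RoPE}$-based Tensor Attention Transformer

Section 5.1 separates the query position from the key positions in the logits. Section 5.2 translates a Transformer into an attention program. Section 5.3 states the main result, and Section 5.4 treats looped Transformers.

### 5.1 $\mathsf{RoPE}$-based Tensor Attention Matrix

**Lemma 5.1** (Factoring the logits). *The logits of a head of rank $r$ can be written as*
$$\lambda(i,\mathbf j)=\sum_{a=1}^rq_a(i)\prod_{t=1}^k\kappa_{t,a}(j_t).$$
*Here $q_a(i)$ and $\kappa_{t,a}(i)$ are linear in the $i$-th rows of $Q$ and $K_t$, respectively. Their coefficients are fixed rational polynomials in the sines and cosines of the angles $i\theta_1,i\theta_2,\dots$.*

*Proof.* Without rotation, this is the definition. Otherwise, consider one pair of coordinates, with frequency $\theta$. Let $u_t\in\mathbb R^2$ be this pair of $K_t(j_t)$, rotated by $-j_t\theta$. Let $(c_1,s_1)$ and $(c_2,s_2)$ be the rows of $R(i\theta)$, and let $Q_1,Q_2$ be the two query coordinates. Since $R((i-j)\theta)=R(i\theta)R(-j\theta)$, the pair contributes
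$$\sum_{a=1}^2Q_a\prod_{t=1}^k(c_au_{t,1}+s_au_{t,2}).$$

Let $f_0,\dots,f_k\in\mathbb Q[c,s]$ solve the Vandermonde system $\sum_{e=0}^kf_e\,e^j=c^{k-j}s^j$ for $0\le j\le k$, where $e$ ranges over integers and $0^0=1$. Comparing coefficients gives
$$\prod_{t=1}^k(cu_{t,1}+su_{t,2})=\sum_{e=0}^kf_e(c,s)\prod_{t=1}^k(u_{t,1}+e\,u_{t,2}).$$
So each of the $d_h/2$ pairs contributes $k+1$ terms of the required form, with query factors $Q_1f_e(c_1,s_1)+Q_2f_e(c_2,s_2)$. ∎

### 5.2 Multi-layer $\mathsf{RoPE}$-based Tensor Attention

**Lemma 5.2** (Transformers as attention programs). *An $m$-layer Transformer with heads of rank at most $r$ is computed by an attention program of rank $r$ and length $O(m)$. The program and its inputs can be produced in $\mathsf{TC}^0$. For $B=O(1)$, a $(B,\Lambda)$-tame run of the Transformer gives an $(O(1),\Lambda^{O(1)})$-tame run of the program.*

*Proof.* The inputs are the columns of $X$, constant vectors for the weights and the fixed rationals, and the vectors $(\cos i\theta)_i$ and $(\sin i\theta)_i$ for each frequency. Truncating $\theta$ changes the last two by at most $n2^{-n}$, so Lemma 3.2 supplies them with error at most $2^{-\sqrt n}$.

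In each layer, $O(1)$ sums and products give the values and the factors of Lemma 5.1, padded with zeros if necessary. These factors are $O(B)$.

Each output coordinate of a head is a ratio of two attention sums. The denominator has $v_t=\mathbf 1_n$ and lies between two positive constants. We invert it by squaring its inverse square root. The block then takes at most $G$ further instructions. All values are at most $\Lambda^{O(1)}$. ∎

### 5.3 Circuit Complexity of $\mathsf{RoPE}$-based Tensor Attention

**Theorem 5.3** (Main result, circuit complexity at growing depth). *Let $\mathsf{TF}$ be a $\mathsf{RoPE}$-based tensor attention Transformer as in Definition 3.4, with heads of rank at most $r$. Fix $0<\gamma<1/(r+2)$. If*
$$m\le O((\log n)^\gamma)\qquad\text{and}\qquad p\le\mathrm{polylog}(n),$$
*then a $\mathsf{DLOGTIME}$-uniform $\mathsf{TC}^0$ circuit family evaluates $\mathsf{TF}$ to precision $p$ on all tame runs. In particular, it does so for the normalized Transformers of Fact 3.6.*

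*Proof.* Apply Theorem 4.7 to the program of Lemma 5.2. ∎

### 5.4 Looped Transformers

When one block is repeated with a small residual scale, the number of layers can be exponential.

**Theorem 5.4** (Circuit complexity of looped Transformers). *Let $F$ be a Transformer with $O(1)$ layers, and let $T$ be a fixed positive integer. Given $1\le m\le2^n$ in binary, put $h=T/m$ and*
$$X_{j+1}=X_j+hF(X_j)\qquad(0\le j<m).$$
*Suppose that these $m$ runs of $F$ are $(B,\Lambda)$-tame for constants $B$ and $\Lambda$. Then, for $p\le\mathrm{polylog}(n)$, the matrix $X_m$ can be computed with error at most $2^{-p}$ in $\mathsf{TC}^0$.*

The hypothesis holds when $F$ is a pre-norm residual branch with bounded weights and frequencies, $\epsilon>0$ is fixed, and $X_0$ is bounded. In that case $\|F\|=O(1)$, and hence $\|X_j\|=O(1)$.

*Proof.* Let $P$ be $p$ plus a large constant. The program for $F$ has constant length. Define $F^{[P]}$ by applying Lemma 4.2 to every instruction except the columns of the argument. This is a formula of size $\mathrm{polylog}(n)$ in those columns and $O(1)$ given vectors.

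There are constants $0<\rho\le1$ and $C\ge1$ with the following property. If $Y$ and $Y'$ are complex matrices within $\rho$ of the same $X_j$, where $j<m$, then
$$
\|F(Y')\|\le C,\qquad \|F^{[P]}(Y)\|\le C,\qquad\|F^{[P]}(Y)-F(Y')\|\le C(\|Y-Y'\|+2^{-P}).\tag{1}
$$
Indeed, Lemma 4.3 keeps both runs in $\Omega$, and Lemma 4.2 then applies to each of the $O(1)$ instructions.

Let $\tau=\rho/(4C)$. If $h>\tau$, then $m=O(1)$ and Theorem 4.7 applies. Otherwise, split the $m$ steps into $O(1)$ segments of at most $\tau/h$ steps each.

**One segment.** Consider a segment of $J$ steps that starts at $X_*$. Suppose that we have a rational $Y$ with $\|Y-X_*\|\le\eta\le\rho/2$. For all $j\ge0$, define
$$\delta_j(z):=z\sum_{i<j}F^{[P]}(Y+\delta_i(z)).$$
For $|z|\le2h$ and $j\le J$, induction with (1) gives $\|\delta_j(z)\|\le2hJC\le\rho/2$. In the same way, the true iterates stay within $\rho/4$ of $X_*$.

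Let $\eta_j$ be the distance from $Y+\delta_j(h)$ to the $j$-th true iterate of the segment. By (1),
$$\eta_{j+1}+2^{-P}\le(1+hC)(\eta_j+2^{-P}),$$
so $\eta_J\le2(\eta+2^{-P})$. By Cauchy's estimate on $|z|\le2h$, dropping the terms of degree above $P$ changes $\delta_J(h)$ by at most $2^{-P}$.

**Computing the coefficients.** We claim that $[z^t]\delta_j$ is a polynomial in $j$ of degree at most $t$. For $t=0$ it is zero. Assume the claim for all degrees below $t$. Since $F^{[P]}$ consists of sums, products and averages, $[z^{t-1}]F^{[P]}(Y+\delta_i)$ is a polynomial in $i$ of degree at most $t-1$. Summing over $i<j$ proves the claim.

Lemma 4.6 applies to the columns of $\delta_1,\dots,\delta_P$, because their formulas have a factor $z$ and use $O(1)$ given vectors. It computes $[z^t]\delta_j$ for all $j,t\le P$. Exact Lagrange interpolation in $j$ then gives $[z^t]\delta_J$, by Lemma 3.1.

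Thus one segment is in $\mathsf{TC}^0$, and it turns an error $\eta$ into an error of at most $2\eta+3\cdot2^{-P}$. After $O(1)$ segments the error is $O(2^{-P})$. By the choice of $P$, it stays below both $\rho/2$ and $2^{-p}$. ∎

## 6 Hardness

Section 6.1 extends the impossibility results of [LLS+24] to growing depth. Section 6.2 builds an exact routing head with bounded weights. Section 6.3 uses this head to test the parameters of Theorem 5.3.

### 6.1 Fixed Membership and $(A_{F,r})^*$ Closure

The fixed membership problem for recognizing morphisms is $\mathsf{NC}^1$-complete for a suitable fixed morphism [FK19, Proposition 7.1].

For a finite monoid $A$, let $A_{F,r}$ consist of the words of length at most $r$ whose product lies in $F\subseteq A$. These symbols are unrelated to our $F$ and $r$ above. If $A$ is nonsolvable, then $(A_{F,r})^*$ is $\mathsf{NC}^1$-complete for some $F$ and $r$ [AAM03, Theorem 7.3(a)].

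We say that a Transformer *decides* a language if two conditions hold:

1. A $\mathsf{TC}^0$ map takes a word of length $N$ to the Transformer and its input $X$, with $N\le n\le\mathrm{poly}(N)$.
2. For some $p\le\mathrm{polylog}(n)$, a designated output entry is at least $2^{-p}$ on members and at most $-2^{-p}$ on non-members.

The map in the first condition may add padding, and it may run any Transformer covered by [LLS+24].

**Theorem 6.1** (Limits at growing depth). *Every language decided by a Transformer satisfying the hypotheses of Theorem 5.3 or Theorem 5.4 is in $\mathsf{TC}^0$. Unless $\mathsf{TC}^0=\mathsf{NC}^1$, no such Transformer decides either of the two $\mathsf{NC}^1$-complete problems above.*

*Proof.* Apply the input map, evaluate the Transformer to precision $p+1$, and test the sign. ∎

### 6.2 Routing with Bounded Weights

Let $D\ge2$ be a power of two, let $\mathcal A=\{0,\dots,D-1\}^r$, and let $n$ be a multiple of $|\mathcal A|^2$. Give each token a type $(a,u)\in\mathcal A^2$, with all types equally frequent. The tokens with first component $a$ form *cell* $a$. They all hold the same number $v_a\in[0,1]$.

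**Lemma 6.2** (Exact routing). *There is an integer $J=O(rD\log(rD))$ such that, for every $\pi:\mathcal A\to\mathcal A$, each cell $a$ can obtain $2^{-J}v_{\pi(a)}$ exactly. This uses one head of rank $r$ and any order $k$, one multiplication before it, one after it, and $O(r)$ constants stored at each token. All weights and values have absolute value at most 3.*

*Proof.* Put $\omega_c=\exp(c/(rD^2))$ for $0\le c<D$. Consider the Lagrange polynomials
$$\ell_c(x)=\prod_{c'\ne c}\frac{x-\omega_{c'}}{\omega_c-\omega_{c'}}=\sum_{j<D}\ell_{c,j}x^j .$$
The nodes lie in $[1,2]$ and are at least $1/(rD^2)$ apart, so $|\ell_{c,j}|\le(3rD^2)^D$. Let $\psi(a,u)=\prod_{t=1}^r\ell_{a_t,u_t}$ and $J_0=\lceil rD\log(3rD^2)\rceil$. Then $|\psi|\le2^{J_0}$, and
$$
\sum_{u\in\mathcal A}\psi(a',u)\,e^{\langle\pi(a),u\rangle/(rD^2)}=\prod_{t=1}^r\ell_{a'_t}(\omega_{\pi(a)_t})=\mathbf 1[a'=\pi(a)].
$$

Use no rotation. A token of type $(a,u)$ has query $\pi(a)/D$, key $u/(rD)$ and value $2^{-J_0}\psi(a,u)v_a$. If $k>1$, the other keys and values are all ones. The head returns
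$$\frac{2^{-J_0}|\mathcal A|^{-2}\,v_{\pi(a)}}{Z_a},\qquad Z_a:=|\mathcal A|^{-1}\sum_ue^{\langle\pi(a),u\rangle/(rD^2)}\in[1,e].$$
Multiply by the stored constant $Z_a$, and take $J=J_0+2r\log D$. ∎

### 6.3 Hardness Result

We now show what would follow if Theorem 5.3 held with larger parameters. The circuits in the conclusions need not be uniform.

**Theorem 6.3** (Consequences of improving Theorem 5.3).

- **Part 1 (Depth).** *Suppose that Theorem 5.3 holds for some $r$ and some $\gamma>1/r$. Then there is a $\delta>0$ such that all fan-in-two circuit families of size $N$ and depth $N^{o(1)}$ have constant-depth threshold circuits of size $2^{N^{1-\delta}}$.*
- **Part 2 (Weights).** *The same conclusion follows if it holds for $r=2$, some $\gamma>0$ and $\Lambda=n$.*
- **Part 3 (Width).** *Suppose that it holds for some $\gamma>0$ with $d,d_h,G=O(\log n)$. Then $\mathsf{NC}$ has constant-depth threshold circuits of quasi-polynomial size.*
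- **Part 4 (Precision).** *Suppose that it holds for $r=1$, some $\gamma>0$ and some $p=(\log n)^{\omega(1)}$. Then $\mathsf{NC}^1$ has constant-depth threshold circuits of size $2^{N^{o(1)}}$ on inputs of length $N$. If $p=n$, their size is quasi-polynomial.*

*Proof.* For Parts 1–3, take a circuit with $N$ nodes, including the inputs, and depth $h$. At the cost of constant factors, all its gates are NAND gates. Choose the least $D$ with $D^r\ge N$, and assign a cell to each node.

Let $\pi_1(a)$ and $\pi_2(a)$ be the predecessors of gate $a$, chosen arbitrarily for other cells. Store $(\alpha_a,\beta_a)=(1,-1)$ at a gate, $(x_a,0)$ at an input with bit $x_a$, and $(0,0)$ at an unused cell. Start from $v_a=\alpha_a$, and repeat the update
$$v_a\leftarrow\alpha_a+\beta_a\,v_{\pi_1(a)}\,v_{\pi_2(a)}.$$
All values stay in $\{0,1\}$, and after $h$ rounds every node has its correct value.

A round uses two heads from Lemma 6.2, followed by $J$ layers that double the two routed numbers, and then the update. The Transformer has $d,G=O(r)$ and $m=O(hrD\log(rD))$ layers. Its runs are $(O(1),O(1))$-tame.

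Every entry of $X$ is a constant or an input bit. So a circuit that evaluates this Transformer to precision 2 computes the original function. We may take any power of two $n\ge|\mathcal A|^2$ with $(\log n)^\gamma\ge m$, and the resulting size is $2^{O(\log n)}$.

*Part 1.* Here $m\le N^{1/r+o(1)}$. Hence $\log n\le N^{1/(\gamma r)+o(1)}$ suffices, and $1/(\gamma r)<1$.

*Part 2.* Replace the $J$ doubling layers by one multiplication by $2^J$. Now $m=O(h)$, and we need in addition $n\ge2^J$. So $\log n\le N^{1/2+o(1)}$ suffices.

*Part 3.* Take $r=\lceil\log N\rceil$, so that $D=2$ and $r=O(\log n)$. If $h\le\mathrm{polylog}(N)$, then $m$ and $\log n$ are at most $\mathrm{polylog}(N)$.

*Part 4.* By Barrington's theorem [Bar89], every $\mathsf{NC}^1$ problem reduces by projections to testing whether a product of polynomially many $5\times5$ permutation matrices is the identity. Let there be $N$ matrices, where $N$ is a power of two, and take $r=1$ and $D=N$. Cell $a$ starts with the $a$-th matrix.

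In each round, cell $a$ obtains the scaled matrices of cells $2a$ and $2a+1$ modulo $N$, by Lemma 6.2 applied to each entry. It replaces its own matrix by their product, without rescaling. After $\log N$ rounds, cell 0 holds the full product times $2^{-J(2N-2)}$.

This run is tame and has $m=O(\log N)$ layers. Since $J=O(N\log N)$, precision $N^3$ recovers the product. Choose the least power of two $n\ge N^2$ with $(\log n)^\gamma\ge m$ and $p(n)\ge N^3$. Then $\log n\le N^{o(1)}$. If $p=n$, then $\log n\le\mathrm{polylog}(N)$. ∎

To our knowledge, none of these conclusions is known. In particular, it is open whether $\mathsf{NC}^1$ has constant-depth threshold circuits of quasi-polynomial size; see [FS26]. Theorem 6.3 is a conditional barrier for the class of Transformers in Definition 3.4. Its constructions use products and no normalization.

## 7 Conclusion

We have shown that the $\mathsf{TC}^0$ bound for $\mathsf{RoPE}$-based tensor attention Transformers extends beyond constant depth. At fixed width and polylogarithmic precision, it holds for tame runs of $(\log n)^\gamma$ layers whenever $\gamma<1/(r+2)$. It also holds for exponentially many looped layers with residual scale $O(1/m)$. Passing the exponent $1/r$ would require a new depth reduction for Boolean circuits.

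The exponents between $1/(r+2)$ and $1/r$ remain open. Our proof uses analytic activations to build the correcting series, and it uses unmasked attention with bounded logits to keep the coarse search small. We do not know whether the bound extends to ReLU, to causal masks, or to logits of order $\log n$.
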